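# Asynchronous Coordinate Minimization for Pairwise MAP Inference without a Delay Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing by exact block minimization is a standard solver for the smoothed linear programming relaxation of MAP inference, and it works well without synchronization. The existing guarantee for asynchronous execution needs a delay that shrinks with the degree of the graph and tends to zero near the optimum. We show that on pairwise models no such restriction is needed if a worker overwrites its block instead of adding a correction to it. With delays independent of the random block choices, the undamped Star update converges almost surely on every pairwise model, at every positive temperature and for every bound on the delay. On graphs of large minimum degree it keeps the sequential $O(1/t)$ guarantee with a number of workers linear in the number of variables, although nearly every update then uses stale data.

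## 1 Introduction

Maximum a-posteriori (MAP) inference asks for the best joint assignment of the variables of a graphical model. Large instances are usually relaxed to a linear program, whose smoothed dual $f$ is minimized one block at a time. The block minimizers have closed forms, so the resulting message-passing algorithms need no step size.

Meshi and Schwing [2017] proposed running these updates asynchronously in shared memory. On pairwise vision models with up to 224 neighbors per variable, they observed stable convergence with 46 threads and roughly 45-fold gains over HOGWILD! [Recht et al., 2011].

Their theory explains only part of this. For Star blocks it assumes $\|\nabla f\|^2\ge c$ and a delay
$$\tau\le \frac{\gamma c}{16\bar P(\bar P+1)M},$$
where $\gamma$ is the temperature, $\bar P$ is the maximum degree and $M$ bounds the reparameterized scores. The gradient vanishes at the optimum, so no fixed positive delay is covered until convergence. They leave this restriction as an open problem. Moreover, $\|\nabla f\|^2\le 2n\bar P$ for $n$ variables. On a complete graph the condition therefore gives $\tau\le\gamma/(8M)$, which allows no delay at low temperature.

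A worker can use a stale block minimizer in two ways. It can *add* the difference between the minimizer and the block it read, which is the rule Meshi and Schwing analyze. Or it can *overwrite* the block with the minimizer. The rules agree when there is no delay. We prove the following for the second rule, with Star blocks on pairwise models.

- **There is no delay threshold.** For every model and every $\tau$, the iterates converge almost surely. Asymptotically, $n+\tau$ writes achieve the contraction factor of one synchronous round with $n$ workers.
- **High degree helps.** If the minimum degree exceeds a constant times the cube of the inverse temperature, the sequential rate holds from the start for all $\tau\le n/8$.
- **Global rates hold for every delay.** The error is $O((n+\tau)/t)$ plus a term that is independent of $\tau$ and decreases with the degree. This term can be removed for binary models and for sufficiently dense ones.

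The main idea is to follow a partially minimized objective on the double cover of the graph. A parallel sweep decreases this function, and the function is convex in the incoming messages. Mixing messages of different ages can therefore do harm only through a variance term, which each node averages over its neighbors.

## 2 Related Work

Sequential smooth message passing is analyzed by Hazan and Shashua [2010], Meshi et al. [2012] and Lee et al. [2020]. Schwing et al. [2011] give a synchronized distributed version. To our knowledge, Meshi and Schwing [2017] is the only earlier analysis of these updates with stale reads.

Convergence under all bounded delays classically rests on contraction in a weighted maximum norm [Chazan and Miranker, 1969, Bertsekas and Tsitsiklis, 1989]. Analyses of randomized coordinate methods avoid that assumption but tie the delay to the step size [Liu et al., 2015, Sun et al., 2017]. Cheung et al. [2021] prove linear speedup for gradient steps with overlap up to order $\sqrt n$, in a more adversarial model than ours. Carson and Ma [2026] treat linear systems under a stability condition that limits the delay of undamped steps. Methods that avoid conflicts [Pan et al., 2016] lose their parallelism as the degree grows.

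The closest work on overwriting is that of Strikwerda [2002] for linear iterations and Wu et al. [2023] for nonlinear ones. Wu et al. show that overwriting a random block tolerates every bounded delay when the operator is averaged in the Euclidean norm. This covers gradient steps and ADMM. Our algorithm is their scheme applied to the Star operator, and our local analysis and our binary case use their recursion for the squared distance. Their theorem does not apply here, because the Star operator is not Euclidean nonexpansive in general: one entry of a message can move many entries of the next.

Several other tools are borrowed. Ruozzi and Tatikonda [2013] relate parallel and sequential updates through the double cover. Partial minimization of an entropic dual is the semi-dual of optimal transport [Cuturi and Peyré, 2018]. Combining Pinsker's inequality with oscillation bounds is standard for Sinkhorn's algorithm [Dvurechensky et al., 2018]. Our ancestry argument is modeled on coalescence in the voter model [Liggett, 1985], and we use a weighted memory term as in Sun et al. [2017].

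## 3 Approach

Consider a graph on $n$ nodes with edge set $\mathcal E$. Node $i$ has a finite label set, neighbors $N(i)$ and degree $d_i\ge1$. Put $c_i=d_i+1$. The MAP problem is to maximize $\sum_i\theta_i(x_i)+\sum_{ij\in\mathcal E}\theta_{ij}(x_i,x_j)$, where all scores are finite. A sum over $(i,j)$ runs over both orientations of every edge.

For a table $g$, let $L(g)=\gamma\log\sum_x e^{g(x)/\gamma}$, and let $\sigma(g)$ be the distribution proportional to $e^{g/\gamma}$. There is one message $\delta_{ij}(x_i)$ for each $(i,j)$. The smoothed dual is
$$f(\delta)=\sum_i f_i(\delta)+\sum_{ij\in\mathcal E}L(\theta_{ij}-\delta_{ij}-\delta_{ji}),\qquad f_i(\delta)=L\Big(\theta_i+\sum_{j\in N(i)}\delta_{ij}\Big).$$
Every value of $f$ is an upper bound on the MAP score. Adding a constant to a message does not change $f$, so we regard messages modulo constants. Then $f$ is strictly convex and coercive. We write $\delta^*$ for its minimizer and $f^*$ for its minimum.

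**Algorithm.** The Star block of node $i$ is $\delta_i=(\delta_{ij})_{j\in N(i)}$. Define
$$m_{ij}(\delta)(x_i)=L\big(\theta_{ij}(x_i,\cdot)-\delta_{ji}\big),\qquad b_i(\delta)=\frac{\theta_i+\sum_j m_{ij}(\delta)}{c_i},\qquad B_i(\delta)=\sigma(b_i(\delta)).$$
The part of $f$ that depends on $\delta_i$ is $L(\theta_i+\sum_j\delta_{ij})+\sum_jL(m_{ij}-\delta_{ij})$. Its $c_i$ arguments have mean $b_i$. By convexity its minimum is $c_iL(b_i)$, attained at
$$T(\delta)_{ij}=m_{ij}(\delta)-b_i(\delta).$$
The block $T(\delta)_i$ does not depend on $\delta_i$, and $\delta^*$ is the only fixed point of $T$.

> **Algorithm 1** Asynchronous Star updates with overwriting
> 1. Initialize $\delta^0=T(0)$.
> 2. Each worker repeats: choose a node $i$ uniformly, read $(\delta_{ji})_{j\in N(i)}$, and store $\delta_i\leftarrow T(\delta)_i$.

## 4 Analysis

As in Meshi and Schwing [2017], $t$ counts atomic writes, and write $t$ is computed from an earlier state $\delta^{k(t)}$ with $\max(0,t-\tau)\le k(t)\le t$. Thus
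$$y^t=T(\delta^{k(t)}),\qquad \delta^{t+1}_{i_t}=y^t_{i_t},\qquad \delta_i^{t+1}=\delta_i^t\quad(i\ne i_t).$$
The nodes $i_t$ are independent and uniform. As in Wu et al. [2023], the sequence $k(\cdot)$ is independent of them and otherwise arbitrary, so we treat it as fixed. We write $\mathbb E_t$ for expectation given $i_0,\dots,i_{t-1}$.

The strength of an edge is
$$W_{ij}=\max_{x_i,x_i',x_j,x_j'}\big[\theta_{ij}(x_i,x_j)+\theta_{ij}(x_i',x_j')-\theta_{ij}(x_i,x_j')-\theta_{ij}(x_i',x_j)\big].$$
Our bounds use
$$S=\sum_{ij\in\mathcal E}W_{ij}^2,\qquad \Lambda=\max\Big(1,\max_{ij}\frac{W_{ij}}\gamma\Big),\qquad d=\min_i d_i .$$
These quantities do not involve the unary scores or the number of labels. We assume $S>0$, since otherwise $\delta^0=\delta^*$. By rescaling, we take $\gamma=1$ in the propositions and in all proofs.

The objective on the bipartite double cover is
$$F(\delta,\delta')=\sum_i\big(f_i(\delta)+f_i(\delta')\big)+\sum_{(i,j)}L(\theta_{ij}-\delta_{ij}-\delta'_{ji}).$$
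It is convex and symmetric, $F(\delta,\delta)=2f(\delta)$, and $T\delta$ minimizes $F(\cdot,\delta)$. Our potential is
$$G(\delta)=F(T\delta,\delta)-2f^*=\sum_i c_iL(b_i(\delta))+\sum_i f_i(\delta)-2f^*. \tag{1}$$
Let $\bar\delta=(\delta+T\delta)/2$. Computing it takes one sweep, as does evaluating $f$. Convexity and symmetry give
$$f(\bar\delta)-f^*\le G(\delta)/2. \tag{2}$$
Finally, let $D(\delta)=G(\delta)-G(T\delta)$ be the progress of one parallel sweep.

We begin with an identity for one write. Proofs are in the appendices.

**Proposition 1.** *Let $\Delta^t_{ij}=m_{ij}(y^t)-m_{ij}(\delta^t)$ and $B_i^t=B_i(\delta^t)$. Then*
$$\mathbb E_tG(\delta^{t+1})=\Big(1-\frac1n\Big)G(\delta^t)+\frac1n\Big(G(\delta^{k(t)})-D(\delta^{k(t)})-J_t+V_t\Big),$$
*where*
$$J_t=\sum_i c_i\,\mathrm{KL}\big(B_i^t\,\|\,B_i(y^t)\big),\qquad V_t=\sum_{(i,j)}c_i\,\mathrm{KL}\Big(B_i^t\,\Big\|\,\sigma\big(b_i(\delta^t)+\Delta_{ij}^t/c_i\big)\Big).$$

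No term accumulates over the writes that the worker missed. The only harmful term is the variance $V_t$, and it has a bound that ignores the delay.

**Proposition 2.** *Every iterate satisfies $0\le G\le S$ and $D\ge G^2/(4S)$. Moreover, $V_t\le S/(4(d+1))$.*

The first theorem has no condition on the pairwise model or on $\tau$.

**Theorem 1.** *For every pairwise model, every $\gamma>0$ and every $\tau$, Algorithm 1 has the following properties.*

*(a) Let $\rho$ be the spectral radius of the Jacobian of $T$ at $\delta^*$. Then $\rho\le1-e^{-\Lambda}$. From any initial point, almost surely $\delta^t\to\delta^*$ and*
$$\limsup_{t\to\infty}\frac1t\log\big(f(\delta^t)-f^*\big)\le-\frac{1-\rho^2}{n+\tau}.$$

*(b) For all $t\ge1$,*
$$\mathbb Ef(\bar\delta^t)-f^*\le\frac S\gamma\left(\frac{4(n+\tau)}t+\frac1{2\sqrt{d+1}}\right).$$

In (a), $\rho^2$ is the asymptotic worst-case factor by which one synchronous round reduces the error. The exponent $1-\rho^2$ matches $\log(1/\rho^2)$ to first order as $\rho\to1$.

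Part (b) also bounds the work needed for the unsmoothed relaxation. Suppose there are at most $\ell$ labels per node and $W_{ij}\le W$. Take $\gamma=\epsilon W/\log\ell$, so that smoothing costs $O(\epsilon W)$ per edge. If $d\ge\epsilon^{-4}\log^2\ell$, then $O((n+\tau)\epsilon^{-2}\log\ell)$ writes reach the LP value within $O(\epsilon W)$ per edge in expectation.

The second theorem removes the residual term.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $t\ge1$.*

*(a) If $d\ge C\Lambda^3$ and $\tau\le n/8$, then*
$$\mathbb Ef(\bar\delta^t)-f^*\le \frac{CnS}{\gamma t}.$$

*(b) If $d\ge e^{C\Lambda}$, then for every $\tau$,*
$$\mathbb Ef(\bar\delta^t)-f^*\le\frac S\gamma\exp\Big(-\frac{e^{-C\Lambda}\,t}{n+\tau}\Big).$$

*(c) If all variables are binary, then for every graph and every $\tau$,*
$$\min_{s<t}\ \mathbb Ef(\bar\delta^s)-f^*\le\frac{(n+\tau)S}{\gamma t}.$$

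For workers of comparable speed, $\tau$ is proportional to their number. Each part therefore keeps its delay-free guarantee, up to a constant, with $\Theta(n)$ workers. Part (a) includes all sufficiently large complete graphs at fixed $\Lambda$, where a constant fraction of the inputs to an update may be stale.

For comparison, the conditional bound of Meshi and Schwing is $8n\bar PB/(\gamma t)$, where $B$ bounds $\|\delta^t-\delta^*\|^2$. Here the explicit quantity $S$ takes the place of $\bar PB$, and nothing is assumed about the trajectory.

## 5 Synthetic Problems

Two examples show the roles of overwriting and of pairwise factors. Both use batches of length $h$, meaning $k(t)=h\lfloor t/h\rfloor$.

**Adding corrections.** Take any graph with $\theta_{ij}=0$, so that $T\equiv\delta^*$. The additive rule is
$$\delta_{i_t}^{t+1}=\delta_{i_t}^t+\delta^*_{i_t}-\delta_{i_t}^{k(t)}.$$
With $h=3n$, a node is chosen three times per batch on average. Each batch therefore multiplies $\mathbb E\delta-\delta^*$ by $-2$. By Jensen's inequality and coercivity, $\mathbb Ef(\delta^t)$ is unbounded from every non-optimal start.

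**Factors on three variables.** Arrange nine binary variables in a $3\times3$ array with zero unary scores. Give each row and column a factor $p$ that forces its variables to agree. In log-odds, the Star update is linear:
$$m_{pi}=-\sum_{j\in p\setminus\{i\}}\delta_{pj},\qquad T(\delta)_{pi}=m_{pi}-\frac13\sum_{p'\ni i}m_{p'i}.$$
Let $z$ equal $1$ on row messages and $-1$ on column messages. Then $Tz=-2z$. Start from $z$ and take $h=10$. A node is overwritten during a batch with probability $\alpha=1-(8/9)^{10}>2/3$, so each batch multiplies $\mathbb E\delta$ by $1-3\alpha<-1$. Again $\mathbb Ef(\delta^t)$ is unbounded. With large finite penalties instead of hard constraints, the linearization at the optimum has the same instability.

## 6 Conclusion

On pairwise models, overwriting makes exact Star updates converge for every bounded delay, with no damping and no reduction in the number of workers. High degree, which weakens the earlier guarantee, strengthens ours.

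Three limitations remain. For sparse models with more than two labels, the proof of Theorem 1(a) gives no useful bound on the time before the linear rate begins. The degree conditions in Theorem 2 are not optimized, and we do not claim that they hold at the sizes used in practice. Finally, the analysis assumes consistent reads and delays independent of the chosen nodes.

# Supplementary Material

## A Analysis for General Pairwise Models

Write $\operatorname{osc}g=\max g-\min g$ and $a_t=\mathbb EG(\delta^t)$. We use the identity
$$\mathrm{KL}(\sigma(g)\|\sigma(g'))=L(g')-L(g)-\langle\sigma(g),g'-g\rangle \tag{3}$$
and the inequalities of Hoeffding and Pinsker,
$$\mathrm{KL}(\sigma(g)\|\sigma(g'))\le\tfrac18\operatorname{osc}(g'-g)^2,\qquad \langle p-p',g\rangle^2\le\tfrac12\operatorname{osc}(g)^2\,\mathrm{KL}(p\|p').$$

Let $\mathcal K$ be the set of $\delta$ each of whose blocks $\delta_i$ lies in the range of $T(\cdot)_i$. It contains $\delta^*$ and all $\delta^t$ and $y^t$. For a direction $\varepsilon$, put $\varepsilon_{i+}=\sum_j\varepsilon_{ij}$.

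**Lemma 1.** *For all $\delta,\delta'$, $\operatorname{osc}(m_{ij}(\delta)-m_{ij}(\delta'))\le W_{ij}$. If $\delta\in\mathcal K$ and $\varepsilon=\delta-\delta^*$, then*
$$\operatorname{osc}\varepsilon_{ij}\le2\Lambda,\qquad \operatorname{osc}\varepsilon_{i+}\le\Lambda,\qquad \sum_i\operatorname{osc}(\varepsilon_{i+})^2+\sum_{(i,j)}\operatorname{osc}(\varepsilon_{ij})^2\le8S.$$

*Proof.* The difference $m_{ij}(x_i)-m_{ij}(x_i')$ lies between the minimum and maximum over $x_j$ of $\theta_{ij}(x_i,x_j)-\theta_{ij}(x_i',x_j)$. This interval does not depend on $\delta$ and has length at most $W_{ij}$, which gives the first claim.

On $\mathcal K$ we therefore have $\varepsilon_{ij}=\mu_{ij}-\beta_i$, where $\operatorname{osc}\mu_{ij}\le W_{ij}$ and $\beta_i=\sum_j\mu_{ij}/c_i=\varepsilon_{i+}$. Put $w=\sum_jW_{ij}/c_i\le\Lambda$. Then $\operatorname{osc}\beta_i\le w$, and
$$w^2+\sum_j(W_{ij}+w)^2=\sum_jW_{ij}^2+3c_iw^2\le4\sum_jW_{ij}^2.$$
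Sum over $i$. ∎

**Lemma 2.** *Let $N\ge1$ and $0<\mu\le1$. Suppose a nonnegative sequence satisfies $h_t\le H$ for $t_0-\tau\le t\le t_0$, and*
$$h_{t+1}\le(1-1/N)h_t+(1-\mu)h_{k(t)}/N\qquad(t\ge t_0).$$
*Then $h_t\le H\exp(-\mu(t-t_0)/(N+\tau))$ for $t\ge t_0$.*

*Proof.* Put $\lambda=\mu/(N+\tau)$. Then $1-\mu\le(1-N\lambda)(1-\tau\lambda)\le(1-N\lambda)e^{-\tau\lambda}$. Inductively, each step multiplies the bound by at most $1-\lambda\le e^{-\lambda}$. ∎

### A.1 Proof of Proposition 1

Replacing block $j$ of $\delta^t$ by $y_j^t$ changes $f_j$, and it adds $\Delta_{ij}^t/c_i$ to $b_i$ for each $i\in N(j)$. Nothing else in (1) changes. Put
$$A=\sum_j\big(f_j(y^t)-f_j(\delta^t)\big)+\sum_{(i,j)}\langle B_i^t,\Delta_{ij}^t\rangle.$$
Summing over $j$ and using (3) gives
$$n\,\mathbb E_t[G(\delta^{t+1})-G(\delta^t)]=A+V_t.$$
Replacing all blocks at once adds $\sum_j\Delta_{ij}^t/c_i$ to $b_i$, so (3) also gives $G(y^t)-G(\delta^t)=A+J_t$. Eliminate $A$ and use $G(y^t)=G(\delta^{k(t)})-D(\delta^{k(t)})$. ∎

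### A.2 Proof of Proposition 2

Let $\delta\in\mathcal K$ and $\varepsilon=\delta-\delta^*$. By (2), $G\ge0$. The gradient of $F$ vanishes at $(\delta^*,\delta^*)$. Hence (3), Hoeffding's inequality and Lemma 1 give $G(\delta)\le F(\delta^*,\delta)-2f^*\le S$.

By symmetry, $D(\delta)=F(\delta,T\delta)-\min F(\cdot,T\delta)$. Put
$$\nu_i=\sigma\Big(\theta_i+\sum_j\delta_{ij}\Big),\qquad \nu_{ij}=\sigma\big(m_{ij}(T\delta)-\delta_{ij}\big),\qquad B_i'=B_i(T\delta).$$
For each $i$, the arguments of $\nu_i$ and the $\nu_{ij}$ have mean $b_i(T\delta)$. The linear terms in (3) therefore cancel, and
$$D(\delta)=\sum_i\mathrm{KL}(B_i'\|\nu_i)+\sum_{(i,j)}\mathrm{KL}(B_i'\|\nu_{ij}). \tag{4}$$

At $(\delta,T\delta)$, the gradient of $F$ in its second argument is zero, and its gradient in $\delta_{ij}$ is $\nu_i-\nu_{ij}$. By convexity,
$$G(\delta)\le\sum_{(i,j)}\langle\nu_i-\nu_{ij},\varepsilon_{ij}\rangle=\sum_i\langle\nu_i-B_i',\varepsilon_{i+}\rangle+\sum_{(i,j)}\langle B_i'-\nu_{ij},\varepsilon_{ij}\rangle.$$
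Pinsker's inequality, Cauchy–Schwarz and Lemma 1 now give $G^2\le 8S\cdot D/2$.

Finally, Hoeffding's inequality gives $V_t\le\sum_{(i,j)}W_{ij}^2/(8c_i)\le S/(4(d+1))$. ∎

### A.3 Proof of Theorem 1(a)

**Local contraction.** Let $B_i^*=B_i(\delta^*)$ and $\pi_{ij}^*=\sigma(\theta_{ij}-\delta_{ij}^*-\delta_{ji}^*)$. The marginals of $\pi_{ij}^*$ are $B_i^*$ and $B_j^*$. By the definition of $W_{ij}$,
$$\pi^*_{ij}(x_i,x_j)\,\pi^*_{ij}(x_i',x_j')\ge e^{-\Lambda}\,\pi^*_{ij}(x_i,x_j')\,\pi^*_{ij}(x_i',x_j).$$
Summing over $x_i',x_j'$ gives $\pi_{ij}^*\ge e^{-\Lambda}B_i^*\otimes B_j^*$. A variance is a minimum of second moments, so for all $g(x_i)$ and $g'(x_j)$,
$$\operatorname{Var}_{\pi_{ij}^*}(g\pm g')\ge e^{-\Lambda}\big(\operatorname{Var}_{B_i^*}g+\operatorname{Var}_{B_j^*}g'\big). \tag{5}$$

Write $\nabla^2f(\delta^*)=H+A$, where $H$ is the block-diagonal part. Then
$$\|\varepsilon\|_*^2:=\langle\varepsilon,H\varepsilon\rangle=\sum_i\operatorname{Var}_{B_i^*}\varepsilon_{i+}+\sum_{(i,j)}\operatorname{Var}_{B_i^*}\varepsilon_{ij},$$
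$$\langle\varepsilon,A\varepsilon\rangle=2\sum_{ij\in\mathcal E}\operatorname{Cov}_{\pi^*_{ij}}(\varepsilon_{ij},\varepsilon_{ji}).$$
By (5), $|\langle\varepsilon,A\varepsilon\rangle|\le(1-e^{-\Lambda})\|\varepsilon\|_*^2$. Differentiating the block optimality conditions gives $T'(\delta^*)=-H^{-1}A$. This map is self-adjoint for $\|\cdot\|_*$, so its norm is $\rho\le1-e^{-\Lambda}$.

Fix $\rho'\in(\rho,1)$. On some ball $\mathcal B$ of radius $r$ about $\delta^*$ we have $\|T\delta-\delta^*\|_*\le\rho'\|\delta-\delta^*\|_*$. Put $\lambda=(1-\rho'^2)/(n+\tau)$, and let $\Omega$ be the event
$$\limsup_{t\to\infty} t^{-1}\log\|\delta^t-\delta^*\|_*^2\le-\lambda.$$

**Staying near the optimum.** Condition on a history in which $\delta^{t_0-\tau},\dots,\delta^{t_0}$ are within $r_0<r$ of $\delta^*$. Let $I_t$ indicate that $\delta^s\in\mathcal B$ for all $t_0\le s<t$, and set $h_t=\mathbb E[I_t\|\delta^t-\delta^*\|_*^2]$.

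The squared norm is a sum over blocks. Also, $I_{t+1}\le I_t\le I_{k(t)}$, and $I_{t+1}$ does not depend on $i_t$. Hence
$$h_{t+1}\le(1-1/n)h_t+\rho'^2h_{k(t)}/n.$$
Lemma 2 gives $h_t\le r_0^2e^{-\lambda(t-t_0)}$. The probability of ever leaving $\mathcal B$ is at most $\sum_{t>t_0}h_t/r^2$. This is at most $1/2$ for a suitable $r_0$ that does not depend on $t_0$. On the event of never leaving, Markov's inequality and Borel–Cantelli give $\Omega$ almost surely.

**Reaching that neighborhood.** Each block either has its initial value or lies in the range of $T$. So all iterates lie in one compact sublevel set of $f$. A sequential sweep over the nodes is continuous and strictly decreases $f$ except at $\delta^*$. By compactness, a fixed number of sweeps brings every point of the sublevel set within $r_0$ of $\delta^*$.

If node $i$ is chosen $\tau+1$ times in a row, its last write reads the current values of all other blocks. The net effect is one sequential update. Choosing $i$ another $\tau$ times leaves the state unchanged.

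There is therefore a fixed word of nodes, of some length $\ell_0$, after which the last $\tau+1$ states are within $r_0$ of $\delta^*$, whatever the history. Thus
$$\Pr(\Omega\mid i_0,\dots,i_{t-1})\ge n^{-\ell_0}/2\qquad\text{for every }t.$$
By Lévy's zero–one law the left side converges to $\mathbf 1_\Omega$, so $\Pr(\Omega)=1$. Let $\rho'\downarrow\rho$ along a sequence, and use $f-f^*=O(\|\delta-\delta^*\|_*^2)$. ∎

### A.4 Proof of Theorem 1(b)

Let $\varphi(a)=a-a^2/(4S)$, which is concave and increasing on $[0,2S]$. Put $a_\infty=S/\sqrt{d+1}$. Propositions 1 and 2, $J_t\ge0$ and Jensen's inequality give
$$a_{t+1}\le\Big(1-\frac1n\Big)a_t+\frac1n\Big(\varphi(a_{k(t)})+\frac{a_\infty^2}{4S}\Big).$$

Put $N=n+\tau$ and $h_t=4+t/(2N)$. We show by induction that $a_t\le a_\infty+4S/h_t$. This bound is at most $2S$, and it holds at $t=0$ because $a_0\le S$. For $h\ge4$,
$$\varphi\Big(a_\infty+\frac{4S}h\Big)+\frac{a_\infty^2}{4S}\le a_\infty+\varphi\Big(\frac{4S}h\Big)\le a_\infty+\frac{4S}{h+1}.$$
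Since $h_{k(t)}+1\ge h_t+n/N$,
$$\frac{a_{t+1}-a_\infty}{4S}\le\frac1{h_t}-\frac1{Nh_t(h_t+n/N)}\le\frac1{h_t}-\frac1{2Nh_t^2}\le\frac1{h_{t+1}}.$$
Thus $a_t\le a_\infty+8SN/t$, and (2) finishes the proof. ∎

## B Analysis for Dense Models

In this appendix $C$ denotes absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. Products and square roots of vectors are entrywise. Define the seminorm
$$|g|_s=\min_{a\in\mathbb R}\|s(g-a)\|,$$
so that $|g|_{\sqrt p}^2=\operatorname{Var}_pg$. We also use the standard bound $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$.

**Lemma 3.** *Let $p'\propto pe^g$ and $\lambda=\operatorname{osc}g$.*

1. *For all vectors $s,s'$, $\ |g|_s\le|g|_{s'}+\lambda\|s-s'\|$.*
2. *$|g|_{\sqrt p}\le(2+\lambda)\|\sqrt p-\sqrt{p'}\|$ and $|g|^2_{\sqrt p}\le(2+\lambda)\mathrm{KL}(p\|p')$.*
3. *If $\lambda\le1$, then $\mathrm{KL}(p\|p')\le|g|_{\sqrt p}^2$ and $\big\|\sqrt{p'}-\sqrt p-\frac12\sqrt p\,(g-\mathbb E_pg)\big\|\le\lambda|g|_{\sqrt p}$.*

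*Proof.* For part 1, the minimizing constant can be taken between $\min g$ and $\max g$.

Let $z=\log(p'/p)$. It differs from $g$ by a constant, and $|z|\le\lambda$. We have
$$\|\sqrt p-\sqrt{p'}\|^2=\mathbb E_p(e^{z/2}-1)^2,\qquad \mathrm{KL}(p\|p')=\mathbb E_p(e^z-1-z).$$
Part 2 follows from $|e^{z/2}-1|\ge|z|/(2+|z|)$ and $e^z-1-z\ge z^2/(2+|z|)$.

For part 3, put $\bar g=g-\mathbb E_pg$ and use $0\le e^x-1-x\le x^2$ on $[-1,1]$. This gives $\mathrm{KL}=\log\mathbb E_pe^{\bar g}\le|g|^2_{\sqrt p}\le\lambda|g|_{\sqrt p}$. Since $z=\bar g-\mathrm{KL}$, the norm in question is at most $\frac12\mathrm{KL}+\frac\lambda4\|\sqrt p\,z\|\le\lambda|g|_{\sqrt p}$. ∎

### B.1 Proof of Theorem 2(a)

We may assume $n>d\ge\max(\Lambda^2,16)$. Put $P_t=\mathbb E[D(\delta^{k(t)})+J_t]$ and $v_t=\mathbb EV_t$. Proposition 1 becomes
$$n(a_{t+1}-a_t)=a_{k(t)}-a_t-P_t+v_t. \tag{6}$$
We will bound $v_t$ by a small fraction of recent progress. The stored and proposed messages on an edge usually descend from a recent common write, and the changes along their lines of descent can be charged to $D$ and $J$.

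**Step 1: common ancestors.** Fix $(i,j)$ and $t$. Call a time $r<t$ an *$i$-event* if $i_r=i$, and a *$j$-event* if $i_r=j$. Count $t$ itself as a $j$-event. The *parent* of an event $r$ is the last event of the other type strictly before $k(r)$, if one exists.

A *renewal* is an interval $[w,p+\tau]$ with $p>w+\tau$ whose only events are a $j$-event $w$ and an $i$-event $p$.

If a renewal lies in $[0,t-1]$, then every event in $(w,t]$ descends from $w$. Indeed, $k(p)>w$, so the parent of $p$ is $w$. Every later event $r$ has $k(r)>p$, so its parent lies in $[w,r)$, and induction applies.

Any $n$ consecutive times contain a renewal with probability at least an absolute constant. It suffices to have one $j$-event in the first quarter, one $i$-event in the third quarter and no other event. As $\tau\le n/8$, this produces a renewal, and it has probability at least $\lfloor n/4\rfloor^2n^{-2}(1-2/n)^n$.

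Let $A_l$ be the event that $[l+1,t-1]$ contains no renewal. Its probability decays exponentially in $(t-l)/n$. Put
$$X_l=\mathbf 1\{i_l\in\{i,j\}\}+\frac1n,\qquad R_l=\sum_{l\le r<t}X_r .$$
Binomial moments give $\mathbb E(3+R_{l+1})^4\le C(1+(t-l)/n)^4$. By Cauchy–Schwarz, there is an absolute $\kappa\in(0,1/4]$ such that
$$\mathbb E\big[(3+R_{l+1})^2\mathbf 1_{A_l}\big]\le Ce^{-4\kappa(t-l)/n}\qquad(-1\le l<t). \tag{7}$$

Define $q_0=S$ and $q_{t+1}=(1-\kappa/n)q_t+(P_t+v_t)/n$. Since $1-\kappa/n\ge e^{-2\kappa/n}$,
$$q_l\le e^{2\kappa(t-l)/n}q_t\quad(l\le t),\qquad Se^{-2\kappa t/n}+\frac1n\sum_{l<t}e^{-2\kappa(t-l)/n}P_l\le q_t. \tag{8}$$

**Step 2: slowly varying weights.** Define
$$s_i^0=\sqrt{B_i^0},\qquad u_i^t=\sqrt{B_i^t}-s_i^t,\qquad s_i^{t+1}=s_i^t+u_i^t/n.$$
We claim that
$$U_t:=\sum_ic_i\,\mathbb E\|u_i^t\|^2\le C\Lambda q_t. \tag{9}$$

Let $J_{t,i}$ and $V_{t,i}$ be the terms of $J_t$ and $V_t$ with first index $i$. Put $\xi=\sqrt{B_i^{t+1}}-\sqrt{B_i^t}$. For each $j\in N(i)$, with probability $1/n$ the table $b_i$ increases by $g_j=\Delta_{ij}^t/c_i$. Otherwise it is unchanged. Therefore $\mathbb E_t\|\xi\|^2\le V_{t,i}/(nc_i)$.

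We have $\operatorname{osc}g_j\le\Lambda/c_i\le1$. Also $\sum_jg_j=b_i(y^t)-b_i(\delta^t)$, which has oscillation at most $\Lambda$. Lemma 3(3), Cauchy–Schwarz and Lemma 3(2) give
$$n^2\|\mathbb E_t\xi\|^2\le\Big|\sum_jg_j\Big|^2_{\sqrt{B_i^t}}+\frac{2\Lambda^2}{c_i}\sum_j|g_j|^2_{\sqrt{B_i^t}}\le\frac{3\Lambda J_{t,i}+6V_{t,i}}{c_i}.$$
Since $u_i^{t+1}=(1-1/n)u_i^t+\xi$, Young's inequality gives
$$\mathbb E_t\|u_i^{t+1}\|^2\le(1-1/n)\|u_i^t\|^2+2n\|\mathbb E_t\xi\|^2+\mathbb E_t\|\xi\|^2.$$
Hence $U_{t+1}\le(1-1/n)U_t+C\Lambda(P_t+v_t)/n$. With $U_0=0$, this proves (9).

**Step 3: the edge belief seen by a worker.** Let
$$\pi_{ji}^r=\sigma\big(\theta_{ij}-y_{ji}^r-\delta_{ij}^{k(r)}\big).$$
Its $x_j$-marginal is $B_j^{k(r)}$. Its $x_i$-marginal is the distribution $\nu_{ij}$ of (4), taken at $\delta=\delta^{k(r)}$.

For the edge $ij$, let $\zeta^r=\zeta_{ij}^r$ be the sum of six terms: $\|u_i^r\|$, $\|u_j^r\|$, and the four distances between the square root of a marginal of $\pi_{ji}^r$ or $\pi_{ij}^r$ and the vector $s^r$ of the same node. This quantity depends only on $i_0,\dots,i_{r-1}$. The two kinds of distance satisfy
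$$\Big\|\sqrt{B_j^{k(r)}}-s_j^r\Big\|\le\|u_j^{k(r)}\|+\frac1n\sum_{k(r)\le l<r}\|u_j^l\|,$$
$$\|\sqrt{\nu_{ij}}-s_i^r\|\le\Big\|\sqrt{\nu_{ij}}-\sqrt{B_i(y^r)}\Big\|+\Big\|\sqrt{B_i(y^r)}-\sqrt{B_i^r}\Big\|+\|u_i^r\|.$$
Square, sum over edges, and use (4), the definition of $J_r$, (8) and (9). This yields
$$\sum_{ij\in\mathcal E}\mathbb E(\zeta_{ij}^r)^2\le C(P_r+\Lambda q_r). \tag{10}$$

**Step 4: the variance.** Return to the fixed $(i,j)$ and $t$, and write $s^r=s_i^r$. For a $j$-event $r$, put $M(r)=m_{ij}(y^r)$. Any difference of two such tables has oscillation at most $\Lambda$.

Suppose $r$ has parent $p$ and grandparent $r'$. The $x_i$-marginals of $\pi_{ji}^r$ and $\pi_{ij}^p$ are then $\sigma(M(r)-y_{ij}^p)$ and $\sigma(M(r')-y_{ij}^p)$. Their square roots are within $\zeta^r$ of $s^r$ and within $\zeta^p$ of $s^p$, respectively. Parts 1 and 2 of Lemma 3 give
$$|M(r)-M(r')|_{s^r}\le4\Lambda\big(\zeta^r+\zeta^p+\|s^r-s^p\|\big).$$

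Suppose $[0,t-1]$ contains a renewal, and let $w$ be the latest start of one. Since $\|s^{l+1}-s^l\|\le\zeta^l/n$, every $j$-event $r\in(w,t]$ satisfies
$$|M(r)-M(w)|_{s^r}\le|M(r')-M(w)|_{s^{r'}}+5\Lambda\Big(\zeta^r+\zeta^p+\frac1n\sum_{r'\le l<r}\zeta^l\Big).$$
Here Lemma 3(1) changes the weights from $s^r$ to $s^{r'}$. By Step 1, repeatedly taking grandparents leads to $w$.

Now $\Delta_{ij}^t=M(t)-M(r_0)$, where $r_0\ge w$ is the last $j$-event before $t$. Apply the recursion to both $t$ and $r_0$, and change the weights to $\sqrt{B_i^t}$ by Lemma 3(1). We obtain
$$|\Delta_{ij}^t|_{\sqrt{B_i^t}}\le12\Lambda\Big(\zeta^t+\sum_{w\le l<t}X_l\zeta^l\Big).$$
The event $A_l$ holds for every $l\ge w$. If there is no renewal, then $A_{-1}$ holds and the left side is at most $W_{ij}$. In all cases,
$$|\Delta_{ij}^t|^2_{\sqrt{B_i^t}}\le W_{ij}^2\mathbf 1_{A_{-1}}+C\Lambda^2(\zeta^t)^2+C\Lambda^2\Big(\sum_{l<t}X_l\zeta^l\mathbf 1_{A_l}\Big)^2 .$$

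Telescoping gives $\sum_lX_l/(1+R_l)^2\le1$, and $1+R_l\le3+R_{l+1}$. By Cauchy–Schwarz, the last square is at most
$$\sum_{l<t}(\zeta^l)^2\cdot X_l\cdot(3+R_{l+1})^2\mathbf 1_{A_l}.$$
The three factors depend on the node choices before, at and after time $l$, respectively, so they are independent. Also $\mathbb EX_l=3/n$.

Take expectations, sum over $(i,j)$, and apply (7), (10) and (8):
$$\begin{aligned}\sum_{(i,j)}\mathbb E|\Delta_{ij}^t|^2_{\sqrt{B_i^t}}&\le CSe^{-4\kappa t/n}+C\Lambda^2(P_t+\Lambda q_t)+\frac{C\Lambda^2}n\sum_{l<t}e^{-4\kappa(t-l)/n}(P_l+\Lambda q_l)\\&\le C\Lambda^3(P_t+q_t).\end{aligned}$$
By Lemma 3(3),
$$V_t\le\frac1d\sum_{(i,j)}|\Delta_{ij}^t|^2_{\sqrt{B_i^t}}. \tag{11}$$
So, once $d/\Lambda^3$ exceeds a sufficiently large absolute constant,
$$v_t\le\frac\kappa{12}(P_t+q_t). \tag{12}$$

**Step 5: the rate.** Let $z_t=|a_{t+1}-a_t|$, with $z_t=0$ for $t<0$. Define
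$$\omega_t=\sum_{l=t-\tau}^{t-1}z_l,\qquad K_t=\frac1n\sum_{l=t-\tau}^{t-1}(l-t+\tau+1)z_l,\qquad \Phi_t=a_t+2K_t+\frac{q_t}4.$$
Then $|a_{k(t)}-a_t|\le\omega_t$ and $K_t\le\omega_t/8$. By (6),
$$n(K_{t+1}-K_t)=\tau z_t-\omega_t\le\tfrac18(\omega_t+P_t+v_t)-\omega_t.$$
Combining this with (6), the recursion for $q_t$ and (12) gives
$$n(\Phi_{t+1}-\Phi_t)\le-\tfrac34\omega_t-\tfrac12P_t+\tfrac32v_t-\tfrac\kappa4q_t\le-\tfrac\kappa8(\omega_t+P_t+q_t).$$
In particular, $\Phi_t\le\Phi_0\le2S$.

We also have $\Phi_t\le a_{k(t)}+\frac54(\omega_t+q_t)$. If $a_{k(t)}\ge\Phi_t/2$, then Proposition 2 and Jensen's inequality give $P_t\ge\Phi_t^2/(16S)$. Otherwise $\omega_t+q_t\ge2\Phi_t/5\ge\Phi_t^2/(5S)$. In both cases,
$$\Phi_{t+1}\le\Phi_t-\frac{\kappa\,\Phi_t^2}{128\,nS}.$$
Taking reciprocals gives $a_t\le\Phi_t\le128nS/(\kappa t)$. Apply (2). ∎

### B.2 Proof of Theorem 2(b)

Let $\mathcal C\supseteq\mathcal K$ be the convex set on which $\operatorname{osc}\varepsilon_{ij}\le2\Lambda$ and $\operatorname{osc}\varepsilon_{i+}\le\Lambda$, where $\varepsilon=\delta-\delta^*$. On $\mathcal C\times\mathcal C$, the distribution attached to each term of $F$ is within a factor $e^{4\Lambda}$ of its optimal value.

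The Hessian of $F$ is a sum of variances under these distributions. By (5), $F$ is $\alpha$-strongly convex and $\beta$-smooth on $\mathcal C\times\mathcal C$ for the product of two copies of $\|\cdot\|_*$, with $\alpha=e^{-5\Lambda}$ and $\beta=2e^{4\Lambda}$.

For $\delta\in\mathcal K$, let $g$ be the gradient of $F(\cdot,T\delta)$ at $\delta$. Strong convexity gives
$$\frac\alpha2\|\varepsilon\|_*^2\le G(\delta)\le\langle g,\varepsilon\rangle-\frac\alpha2\|\varepsilon\|_*^2 .$$
Put $\lambda=\alpha/\beta$. Smoothness then gives $F(\delta-\lambda\varepsilon,T\delta)\le F(\delta,T\delta)-\lambda G(\delta)$. Therefore $G(T\delta)\le(1-\lambda)G(\delta)$.

Next we bound $V_t$. On $\mathcal C$, the derivative of $m_{ij}$ with respect to $\delta_{ji}$ is minus a conditional expectation, whose kernel is at most $e^{2\Lambda}\pi^*_{ij}(x_j\mid x_i)$. Jensen's inequality and integration along a segment give
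$$\operatorname{Var}_{B_i^*}\Delta^t_{ij}\le e^{2\Lambda}\operatorname{Var}_{B_j^*}(y_{ji}^t-\delta_{ji}^t).$$
Also $B_i^t\le e^\Lambda B_i^*$ by Lemma 1. Inequality (11) needs only $d\ge\Lambda$, so
$$V_t\le\frac{e^{3\Lambda}}d\|y^t-\delta^t\|_*^2\le\frac{4e^{8\Lambda}}d\big(G(y^t)+G(\delta^t)\big).$$

If $d\ge32e^{17\Lambda}$, the last coefficient is at most $\eta=\lambda/4$. Proposition 1 then gives
$$a_{t+1}\le\Big(1-\frac{1-\eta}n\Big)a_t+\frac{1-\lambda+\eta}n\,a_{k(t)}.$$
Apply Lemma 2 with $N=n/(1-\eta)\le2n$ and $\mu=\lambda/2$. It yields
$$a_t\le S\exp\Big(-\frac{\lambda t}{4(n+\tau)}\Big).$$
Since $\lambda=e^{-9\Lambda}/2$, the claim follows from (2). ∎

## C Analysis for Binary Models

### C.1 Proof of Theorem 2(c)

Identify a function $g$ on $\{0,1\}$, modulo constants, with the number $g(1)-g(0)$. Put
$$\varepsilon=\delta-\delta^*,\qquad \mu_{ij}=m_{ij}(\delta)-m_{ij}(\delta^*),\qquad \beta_i=\frac1{c_i}\sum_j\mu_{ij},$$
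and let $Q(\delta)=\sum_{(i,j)}\varepsilon_{ij}^2+\sum_i\varepsilon_{i+}^2$. Expanding the square gives $Q(T\delta)=\sum_{(i,j)}\mu_{ij}^2-\sum_ic_i\beta_i^2$. In particular $Q(\delta^0)\le2S$, and
$$Q(\delta)-Q(T\delta)=\sum_{(i,j)}(\varepsilon_{ji}^2-\mu_{ij}^2)+\sum_i(c_i\beta_i^2+\varepsilon_{i+}^2). \tag{13}$$
We show that this is at least $G(\delta)$.

By (3), $G(\delta)$ is the sum, over the terms of $F(T\delta,\delta)$, of the divergence from the optimal distribution to the current one. Split the divergence of term $(i,j)$ into its $x_i$-marginal part and its conditional part. By Hoeffding's inequality, the node terms and the marginal parts total at most $\frac18\sum_i(c_i\beta_i^2+\varepsilon_{i+}^2)$.

For the conditional part, let $p_x(s)$ be the probability that $x_j=1$ given $x_i=x$ when $\delta_{ji}=\delta^*_{ji}+s$. The usual formula for the derivative of a binary message [Mooij and Kappen, 2007] gives
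$$\mu_{ij}=-\int_0^{\varepsilon_{ji}}(p_1-p_0)\,ds,$$
so $|\mu_{ij}|\le|\varepsilon_{ji}|$. For both values of $x$ we have $p_x(1-p_x)\le\min(p_x,1-p_x)\le1-|p_1-p_0|$. The conditional divergence given $x_i=x$ is therefore
$$\int_0^{\varepsilon_{ji}}(\varepsilon_{ji}-s)\,p_x(1-p_x)\,ds\le|\varepsilon_{ji}|\big(|\varepsilon_{ji}|-|\mu_{ij}|\big)\le\varepsilon_{ji}^2-\mu_{ij}^2.$$
Comparing with (13) gives $Q(T\delta)\le Q(\delta)-G(\delta)$.

Since $Q$ is a sum over blocks, $h_s=\mathbb EQ(\delta^s)$ satisfies
$$h_{s+1}\le\Big(1-\frac1n\Big)h_s+\frac1n\big(h_{k(s)}-a_{k(s)}\big).$$
Let $a=\min_{s<t}a_s$. Using $k(s)\ge s-\tau$, induction gives $h_s\le2S-as/(n+\tau)$ for all $s\le t$. Since $h_t\ge0$, we get $a\le2S(n+\tau)/t$. Apply (2). ∎
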